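\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Coding Theorem for Distributed Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

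\begin{document}
\maketitle

\begin{abstract}
Each of $m$ nodes holds one copy of an unknown $d$-dimensional state of rank at most $r$. It sends one message through a quantum channel to a central node, which must estimate the state to trace-norm error $\eps$. The nodes share public randomness but no entanglement. We determine the number of nodes required, up to universal constant factors, for \emph{every} finite-dimensional channel, all $d$ and $r$, and all $\eps$ below a universal constant. It is $\Theta(dr/(\Gamma\eps^2))$, where $\Gamma$ is a $\chi^2$-type functional of a Choi state, maximized over encoders. For noiseless messages of $n_c$ bits and $n_q$ qubits this becomes $\Theta\bigl(\frac{dr}{\eps^2}\max\{1,r/2^{n_q},dr/2^{n_c+2n_q}\}\bigr)$, which answers the public-coin case of a question of Doosti, Sweke and Wadhwa. In particular, half of the qubits of each copy suffice for sample-optimal tomography of pure states. For $k$ uses of a noisy channel of positive quantum capacity, and states of rank $d^\alpha$, we prove a sharp threshold in the rate $(\log d)/k$. Below it, a constant multiple of the centralized number of copies suffices. Above it, the overhead is exponential in $k$. The threshold is the $\alpha$-bit capacity of Hayden and Penington, which can exceed both the quantum and the classical capacity.
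\end{abstract}

\tableofcontents

\section{Introduction}

Optimal algorithms for learning a mixed quantum state measure many copies jointly. When the copies are produced at different sites, they must first be brought to one processor, over links that are narrow or noisy. Doosti, Sweke and Wadhwa~\cite{DSW26} formalized this situation by extending the classical model of Acharya, Canonne and Tyagi~\cite{ACT20}. Their work and its sequels~\cite{Che26,CDSW26} determine the public-coin cost of state certification over noiseless links. They also ask for the cost of tomography in this model.

We study that problem for links of every kind.
\begin{center}
\textit{Given an arbitrary quantum link, how many nodes are needed to learn an unknown state?}
\end{center}
An obvious strategy is to protect each copy with a quantum error-correcting code, decode it, and run a centralized algorithm. This works at rates below the quantum capacity. However, the central node has no use for any individual copy. It only wants the description that all the copies have in common, and this may be cheaper to convey. This suggests a second question, of the kind Shannon asked about messages.
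\begin{center}
\textit{What is the capacity of a quantum channel for learning?}
\end{center}
For public-coin protocols, we answer the first question up to universal constants. We answer the second exactly for all channels of positive quantum capacity.

\subsection{Framework}

A \emph{link} is a quantum channel $\cN$ from a finite-dimensional system $A$ to a finite-dimensional system $B$.

\begin{definition}[Distributed tomography over a link]\label{def:model}
Each of $m$ nodes holds one copy of a state $\rho$ on $\C^d$. Node $i$ applies an encoding channel $\cE_i$ with output $A$, which may depend on public coins, and sends the result through its own instance of $\cN$. The central node sees the coins, measures $\bigotimes_i\cN(\cE_i(\rho))$ in any way, and outputs a state $\hat\rho$. We write $m(\cN,d,r,\eps)$ for the least $m$ such that some protocol achieves $\|\hat\rho-\rho\|_1\le\eps$ with probability at least $3/4$, for every $\rho$ of rank at most $r$.
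\end{definition}

There is no other communication and no shared entanglement. If $\cN$ carries $n_c$ bits and $n_q$ qubits without noise, this is the $(n_c,n_q,\mathsf{public},0)$ model of~\cite{DSW26}. Our bounds are stated in terms of the following quantity. Throughout, $\pi$ is the maximally mixed state.

\begin{definition}[Efficiency]\label{def:gamma}
Let $\Phi$ be a channel with Choi state $\tau_{RB}$, and let $\omega=\Phi(\pi)$. Define
\begin{equation}\label{eq:gamma}
\gamma_r(\Phi)=\sup_{H=H^\dagger}\frac{\bigl(\tr H(\tau-\pi\otimes\omega)\bigr)^2}{\tr H^2(\tau+r\,\id\otimes\omega)},
\qquad
\Gamma(\cN,d,r)=\sup_{\cE}\gamma_r(\cN\circ\cE),
\end{equation}
where $0/0=0$ and $\cE$ ranges over encoders with input dimension $d$.
\end{definition}

One always has $0\le\Gamma\le2$. The definition involves only one use of the link and does not mention $\eps$.

\subsection{Our results}

Table~\ref{tab} summarizes the results. The first says that $1/\Gamma$ is the price of the link, relative to the centralized rate $\Theta(dr/\eps^2)$.

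\begin{theorem}\label{thm:main}
There is a universal constant $\eps_0>0$ such that, for every link $\cN$, all $d\ge2$, $1\le r\le d$ and $0<\eps\le\eps_0$,
\[
m(\cN,d,r,\eps)=\Theta\left(\frac{dr}{\Gamma(\cN,d,r)\,\eps^2}\right).
\]
The implied constants are universal. In particular, they do not depend on $\cN$ or its dimensions.
\end{theorem}

For noiseless links we can evaluate $\Gamma$ in all regimes.

\begin{theorem}\label{thm:noiseless}
Let $d\ge2$, $1\le r\le d$, $0<\eps\le\eps_0$ and $n_c+n_q\ge1$. In the $(n_c,n_q,\mathsf{public},0)$ model, the number of nodes needed for rank-$r$ tomography is
\[
\Theta\left(\frac{dr}{\eps^2}\cdot\max\left\{1,\ \frac{r}{2^{n_q}},\ \frac{dr}{2^{n_c+2n_q}}\right\}\right).
\]
\end{theorem}

So the centralized rate is attained exactly when $n_q\ge\log r-O(1)$ and $n_c+2n_q\ge\log(dr)-O(1)$. For an $n$-qubit pure state, each node can discard half of its qubits and send no classical message.

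Now let each node have $k$ uses of a fixed noisy channel $\cN$. The two conditions above turn into conditions on the coherent information $I(R\rangle B)=\ent(B)-\ent(RB)$ and the mutual information $I(R;B)=\ent(R)+I(R\rangle B)$. Recall that $\cN$ has positive quantum capacity exactly when $I(R\rangle B^\ell)>0$ for some input to some $\cN^{\otimes\ell}$. For such $\cN$ and $\alpha\in[0,1]$, let $Q_\alpha(\cN)$ be the supremum of the numbers $s$ for which there are $\ell\ge1$ and a pure state on $RA^\ell$ whose image under $\cN^{\otimes\ell}$ satisfies
\begin{equation}\label{eq:Qalpha}
I(R\rangle B^\ell)>\alpha s\ell\qquad\text{and}\qquad I(R;B^\ell)>(1+\alpha)s\ell .
\end{equation}
This is the formula of Hayden and Penington for the \emph{$\alpha$-bit capacity}~\cite{HP20}. It gives the quantum capacity at $\alpha=1$, and the quantum identification capacity~\cite{HW12} at $\alpha=0$.

\begin{theorem}[Coding theorem]\label{thm:capacity}
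Let $\cN$ have positive quantum capacity, and fix $\alpha\in[0,1]$ and $s>0$. Put $d=2^{\lceil sk\rceil}$ and $r=2^{\lceil\alpha sk\rceil}$. For all sufficiently large $k$ and all $0<\eps\le\eps_0$:
\begin{enumerate}
\item If $s<Q_\alpha(\cN)$, then $m(\cN^{\otimes k},d,r,\eps)\le C\,dr/\eps^2$, with $C$ universal.
\item If $s>Q_\alpha(\cN)$, then $m(\cN^{\otimes k},d,r,\eps)\ge2^{ck}\,dr/\eps^2$, with $c=c(\cN,\alpha,s)>0$.
\end{enumerate}
\end{theorem}

For example, the qubit erasure channel with loss probability $p<1/2$ has $Q_\alpha=\min\{\frac{2(1-p)}{1+\alpha},\frac{1-2p}{\alpha}\}$~\cite{HP20}. At $p=0.49$ its quantum capacity is $0.02$ and its classical capacity is $0.51$, but $Q_0=1.02$. Large pure states can therefore be learned from $O(d/\eps^2)$ copies with just one use of this channel per qubit.

Full tomography is exponentially expensive even in the centralized setting. The same threshold also separates polynomial from exponential cost for small classes of states. By a \emph{rank-$r$ stabilizer state} we mean the normalized projector onto an $r$-dimensional stabilizer code.

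\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:capacity}, let $\alpha<1$ and let $k$ be sufficiently large. If $s<Q_\alpha(\cN)$, a state from any known set of $M$ states of rank at most $r$ can be learned to error $\eps$ with $O(\log(2M)/\eps^2)$ nodes. In particular, $O(\log^2d)$ nodes identify a rank-$r$ stabilizer state. If $s>Q_\alpha(\cN)$, identifying a rank-$r$ stabilizer state requires $2^{\Omega(k)}$ nodes.
\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Link & Number of nodes & Source\\\hline
Unconstrained & $\Theta(dr/\eps^2)$ & \cite{OW16,SSW25}\\
Unlimited classical & $\Theta(dr^2/\eps^2)$ & \cite{KRT17,HHJ17,LN22}\\\hline
Arbitrary & $\Theta(dr/(\Gamma\eps^2))$ & Theorem~\ref{thm:main}\\
$n_c$ bits and $n_q$ qubits & $\Theta\bigl(\frac{dr}{\eps^2}\max\{1,\frac r{2^{n_q}},\frac{dr}{2^{n_c+2n_q}}\}\bigr)$ & Theorem~\ref{thm:noiseless}\\
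$\cN^{\otimes k}$, rate below $Q_\alpha$ & $\Theta(dr/\eps^2)$ & Theorem~\ref{thm:capacity}\\
$\cN^{\otimes k}$, rate above $Q_\alpha$ & $2^{\Omega(k)}\,dr/\eps^2$ & Theorem~\ref{thm:capacity}\\\hline
\end{tabular}
\caption{Public-coin rank-$r$ tomography for $\eps\le\eps_0$. The last two rows assume positive quantum capacity and large $k$.}\label{tab}
\end{table}

\subsection{Technical overview}

\subsubsection{Upper bounds}

An $\alpha$-bit code lets the receiver decode any subspace of dimension $d^\alpha$, provided it is told which one. This does not by itself give tomography, because the support of $\rho$ is the main thing to be learned. Our protocol never decodes a copy.

As in~\cite{DSW26}, each node applies a random unitary followed by a fixed channel $\Phi$. The key step is a two-sided compression lemma valid for every $\Phi$ (Lemma~\ref{lem:compression}). It says that the Hellinger-type distance between the messages produced by $\rho$ and by $\sigma$ is, up to constants, $\|F(\rho)-F(\sigma)\|_2$, where $F$ is a scalar function determined by $\Phi$. The lower estimate gives a contraction factor $\sqrt{\gamma_r(\Phi)}$ relative to the trace norm. The upper estimate matters too. Since $F(\rho)$ has rank at most $r$, the set of possible messages has metric dimension $O(dr)$ at every scale, however large the output space is. The central node can then halve its error repeatedly by selecting from a net, and no logarithmic factor is lost.

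\subsubsection{Lower bounds}

We first show that the output of $\Phi$ on a random rank-$r$ projector state is within squared distance $O(\gamma_r(\Phi))$ of a fixed state, on average. To obtain the factor $1/\eps^2$ we need to control nearby states as well. Complete positivity supplies a reverse Poincar\'e inequality (Lemma~\ref{lem:reverse}), which bounds the Fisher information by distances between far-apart states. The Gaussian log-Sobolev inequality then limits what the central node learns.

For the converse in Theorem~\ref{thm:capacity}, suppose $\gamma_r$ is not exponentially small. We show that the purified Choi state then has a sizeable overlap with a vector that is small in two norms, one controlling $\ent(R)$ and one controlling $I(R\rangle B)$. This vector need not be an output of the channel. We turn it into one with the polynomial approximation of the Stinespring projector used by Beigi and Tomamichel~\cite{BT26}, which keeps both norms small at once.

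\subsection{Prior work}

\textbf{Distributed quantum inference:} The model comes from~\cite{DSW26}. Chen~\cite{Che26} and Chen, Doosti, Sweke and Wadhwa~\cite{CDSW26} removed its mixedness-preserving assumption, added classical messages, and gave nearly optimal private-coin testers. These works concern certification over noiseless links. Their compression step uses the random channels of Harrow, Montanaro and Short~\cite{HMS15}, who showed that output dimension of order $\sqrt{dr}$ preserves the trace distance of a fixed pair of rank-$r$ states. Fisher information was used for classical communication-constrained estimation in~\cite{BHO20}.

\textbf{Tomography with restricted measurements:} The first two rows of Table~\ref{tab} are special cases of Theorem~\ref{thm:noiseless}. So is the non-adaptive bound $\Omega(d^2r^2/\eps^2)$ for measurements with a constant number of outcomes~\cite{LN22}. See~\cite{ADLY25} for the dependence on the number of outcomes at full rank. Joint measurements on boundedly many copies were recently settled in~\cite{KLMR26,NZ26}. In these restricted models only classical data reaches the final estimator.

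\textbf{Quantum Shannon theory:} Winter~\cite{Win04} found that one qubit carries two qubits for the purpose of identification. Noisy channels were treated in~\cite{HW12}, and $\alpha$-bits in~\cite{HP20}. Exponential strong converses for the quantum capacity of all channels are recent~\cite{CT26,BT26}. To our knowledge, the $\alpha$-bit capacity has not previously been tied to the sample complexity of learning.

\textbf{Estimation from metric entropy:} Localization by nets is due to Le Cam and Birg\'e~\cite{Bir83}, and the use of the chain rule for information to Yang and Barron~\cite{YB99}. The quantum hypothesis selection algorithm of~\cite{BO21} has logarithmic losses that we cannot afford, so we include a proof of the selection lemma we need. It uses the near-optimality of the pretty good measurement for squared error~\cite{BK02,MLW25}, and a resolvent analysis of relative entropy in the style of~\cite{CV20}.

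\subsection{Discussion}

Our protocol uses public coins, and we do not know whether they can be removed at constant cost for every link. We make no claim that the central measurement is computationally efficient. The formula for $Q_\alpha$ is regularized, as is the usual formula for the quantum capacity, which it contains. Theorem~\ref{thm:main} applies to channels of zero quantum capacity, but we have not located the pure-state threshold for them. The exact exponent above capacity is also left open, as is the effect of feedback or of entanglement between the nodes.

\subsection*{Organization}
Section~\ref{s:prelim} collects notation and tools. Sections~\ref{s:upper} and~\ref{s:lower} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{s:noiseless} proves Theorem~\ref{thm:noiseless}. Section~\ref{s:noisy} proves Theorem~\ref{thm:capacity} and Corollary~\ref{cor:finite}, with one auxiliary lemma deferred to Appendix~\ref{s:mixed}.

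\section{Preliminaries and notation}\label{s:prelim}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\|\cdot\|_p$ is the Schatten norm. Information is measured in nats in Sections~\ref{s:upper} and~\ref{s:lower}, and in bits elsewhere. For a projector $P$ we put $\pi_P=P/\tr P$. Unless stated otherwise, $U$ is a Haar-random unitary, and $\Phi_U(X)=\Phi(UXU^\dagger)$.

For a channel $\Phi$ with input dimension $d$ and Stinespring isometry $V$, we use
\[
\tau=\frac1d\sum_{i,j}\ket i\bra j_R\otimes\Phi(\ket i\bra j),\qquad
\psi=\frac1{\sqrt d}\sum_i\ket i\otimes V\ket i,\qquad
\omega=\Phi(\pi),\qquad\beta=\id_R\otimes\omega .
\]
The vector $\psi$ purifies $\tau$, and $\Phi(X)=d\,\tr_R[(X^T\otimes\id)\tau]$. Any bipartite state with $R$-marginal $\pi$ is a Choi state. All outputs of $\Phi$ are supported on the support of $\omega$, so we may assume that $\omega$ is invertible when convenient.

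For $A,A'\succeq0$ and Hermitian $X$, define
\[
h(A,A')=\|\sqrt A-\sqrt{A'}\|_2,\qquad
\chi(X;A)=\sup_{H=H^\dagger}\bigl(2\tr HX-\tr H^2A\bigr)=\sup_{H=H^\dagger}\frac{(\tr HX)^2}{\tr H^2A}.
\]
Thus $\gamma_r(\Phi)=\chi(\tau-\beta/d;\,\tau+r\beta)$. We use the following standard facts.

\begin{enumerate}
\item[(F1)] In an eigenbasis of $A$ with eigenvalues $a_i$, we have $\chi(X;A)=\sum_{i,j}2|X_{ij}|^2/(a_i+a_j)$. If this is finite, it equals $\tr H^2A$ for a Hermitian $H$ with $X=\frac12(HA+AH)$. The function $\chi$ is jointly convex, quadratic in $X$ and nonincreasing in $A$, and $\chi(X;cA)=\chi(X;A)/c$.
\item[(F2)] Optimizing over the eigenvalues of $H$ shows that $\chi(X;A)$ is the supremum of $\sum_x\bra xX\ket x^2/\bra xA\ket x$ over orthonormal bases. In particular $\gamma_r(\Phi)\le2$.
\item[(F3)] $h(A,A')^2\asymp\chi(A-A';A+A')$. Indeed, both lie between one and two times $\tr A+\tr A'-2\|\sqrt A\sqrt{A'}\|_1$. For $\chi$ this follows from (F2) and the measurement characterization of fidelity~\cite{Wat18}. For $h$ it is the Araki--Yamagami inequality~\cite{AY81}.
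\item[(F4)] $h^2$ is jointly convex, by Lieb's concavity theorem. On states, $h^2$ is subadditive under tensor products, and $\|A-A'\|_1\le2h(A,A')$.
\item[(F5)] For a smooth family of states, $\chi(\partial A;A)$ is the quantum Fisher information. It is additive under tensor products and bounds the Fisher information of every measurement~\cite{BC94}.
\end{enumerate}

If $A$ and $A'$ have eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then for every real function $f$,
\begin{equation}\label{eq:double}
\|f(A)-f(A')\|_2^2=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,(f(x_i)-f(y_j))^2 .
\end{equation}
The next inequality is used in both the upper and the lower bound.

\begin{lemma}\label{lem:reverse}
Let $\Phi$ be a channel, let $G_0,G_1$ be matrices of the same shape, and let $\Omega\succeq0$. Put $A_i=\Phi(G_iG_i^\dagger)+\Omega$ and $X=\Phi(G_0G_1^\dagger+G_1G_0^\dagger)$. Then
\[
\chi(X;A_0)\le3\,\chi(X;A_0+A_1)+24\,\chi(A_0-A_1;A_0+A_1).
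\]
\end{lemma}
\begin{proof}
Fix a unit vector, and let $p,q,x$ be the expectations of $A_0,A_1,X$ in it. Positivity of $\Phi$ and Cauchy--Schwarz give $x^2\le4pq$. If $q\le2p$, then $x^2/p\le3x^2/(p+q)$. Otherwise $x^2/p\le4q\le24(p-q)^2/(p+q)$. Sum over a basis and apply (F2).
\end{proof}

\section{Public-coin upper bound}\label{s:upper}

We prove a slightly stronger form of the upper bound in Theorem~\ref{thm:main}, in which the encoder may have a larger input space than the state.

\begin{theorem}\label{thm:upper}
Let $1\le r\le d$ and $0<\eps\le1$. Suppose $\Phi=\cN\circ\cE$ has input dimension at least $d$, and $\gamma=\gamma_r(\Phi)>0$. Then $m(\cN,d,r,\eps)\lesssim dr/(\gamma\eps^2)$. If $\rho$ belongs to a known set of $M$ states of rank at most $r$, then $O(\log(2M)/(\gamma\eps^2))$ nodes suffice.
\end{theorem}

The proof rests on two lemmas, which are proved in Sections~\ref{ss:compression} and~\ref{ss:selection}.

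\begin{lemma}[Compression]\label{lem:compression}
Let $\Phi$ have input dimension at least $4r$, and define
\[
\delta_\Phi(\rho,\sigma)^2=\E_U\,h\Bigl(\Phi_U\bigl(\tfrac{\rho+\pi}2\bigr),\Phi_U\bigl(\tfrac{\sigma+\pi}2\bigr)\Bigr)^2 .
\]
There is a function $F:[0,1]\to[0,\infty)$ with $F(0)=0$ such that all states $\rho,\sigma$ of rank at most $r$ satisfy
\[
\delta_\Phi(\rho,\sigma)\asymp\|F(\rho)-F(\sigma)\|_2\gtrsim\sqrt{\gamma_r(\Phi)}\,\|\rho-\sigma\|_1 .
\]
\end{lemma}

\begin{lemma}[Selection]\label{lem:selection}
Let $\sigma_1,\dots,\sigma_M$ be states on a finite-dimensional space, and let $m\ge1$. There is a measurement whose outcome $\hat J$ on $\xi^{\otimes m}$ satisfies, for every state $\xi$,
\[
\E\,h(\xi,\sigma_{\hat J})^2\lesssim\min_j\Bigl\{h(\xi,\sigma_j)^2+\frac{\ln(2j)}m\Bigr\}.
\]
\end{lemma}

\subsection{Upper bound proof}

Add two input qubits that the encoder discards. Using $H\otimes\id_4$ in~\eqref{eq:gamma} shows that this lowers $\gamma_r$ by a factor of at most $4$. So we may assume that the input dimension is at least $4r$. We regard $\C^d$ as a subspace of the input space, and $\pi$ refers to the whole input space. Put $\dist(\rho,\sigma)=\|F(\rho)-F(\sigma)\|_2$.

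Let $T$ be the least integer with $4^T\ge C_1/(\gamma\eps^2)$, for a large universal $C_1$. The integrand defining $\delta_\Phi^2$ is uniformly continuous in $(U,\rho,\sigma)$. Hence there is a finitely supported distribution $q$ on unitaries for which the states
\[
\xi_\rho=\sum_Uq(U)\,\ket U\bra U\otimes\Phi_U\bigl(\tfrac{\rho+\pi}2\bigr)
\]
satisfy $|h(\xi_\rho,\xi_\sigma)^2-\delta_\Phi(\rho,\sigma)^2|\le4^{-T}$ for all $\rho,\sigma$.

\begin{protocol}
Each node replaces its copy by $\pi$ with probability $1/2$. It then applies its own public random unitary drawn from $q$, encodes with $\cE$, and transmits. The central node thus holds independent copies of $\xi_\rho$. It starts from any state $\hat\rho_0$ on $\C^d$ of rank at most $r$, and for $t=1,\dots,T$ does the following.
\begin{enumerate}
\item Choose a maximal $2^{-t}$-separated set, with respect to $\dist$, of states on $\C^d$ of rank at most $r$. List it as $\sigma_1,\sigma_2,\dots$ in order of increasing distance from $\hat\rho_{t-1}$.
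\item Apply Lemma~\ref{lem:selection}, with hypotheses $\xi_{\sigma_1},\xi_{\sigma_2},\dots$, to $dr4^t$ unused messages. Set $\hat\rho_t=\sigma_{\hat J}$.
\end{enumerate}
The output is $\hat\rho_T$. Only the central node acts adaptively.
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm uses $O(dr4^T)=O(dr/(\gamma\eps^2))$ nodes. Since $F(0)=0$, each $F(\sigma_j)-F(\hat\rho_{t-1})$ is a $d\times d$ matrix of rank at most $2r$. By the standard covering bound for low-rank matrices~\cite[Lemma 3.1]{CP11}, at most $(2+2^tR)^{O(dr)}$ of the $\sigma_j$ lie within distance $R$ of $\hat\rho_{t-1}$. Some $\sigma_j$ is within $2^{-t}$ of $\rho$, and its index therefore satisfies
\[
\ln(2j)\lesssim dr\,\ln\bigl(3+2^t\dist(\rho,\hat\rho_{t-1})\bigr).
\]
Put $e_t=4^t\,\E\dist(\rho,\hat\rho_t)^2$. The two lemmas and Jensen's inequality give $e_t\le C\ln(3+2\sqrt{e_{t-1}})$ for a universal $C$. Also $e_0\lesssim1$, because $\delta_\Phi^2\le2$. By induction all $e_t$ are bounded by a universal constant. Hence $\gamma\,\E\|\rho-\hat\rho_T\|_1^2\lesssim4^{-T}$, and Markov's inequality proves the first claim.

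For the second claim, apply Lemma~\ref{lem:selection} once, with the $M$ given hypotheses and $\lceil4^T\ln(2M)\rceil$ messages.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compression}}\label{ss:compression}

In this subsection $d\ge4r$ is the input dimension of $\Phi$. For Hermitian $\Delta$ and $\Lambda\succeq0$, put
\[
\cX(\Delta;\Lambda)=\E_U\,\chi\bigl(\Phi_U(\Delta);\,\Phi_U(\Lambda)+\omega\bigr).
\]
This is a finite nonnegative quadratic form in $\Delta$. By (F1) it has two further properties.
\begin{enumerate}
\item[(a)] It is invariant when one unitary conjugates both arguments. By convexity, it does not increase when both arguments are \emph{twirled} on a subspace, that is, averaged over conjugation by the unitaries acting on that subspace.
\item[(b)] If $\Lambda\preceq\Lambda'+c\pi$ with $c\ge0$, then $\cX(\Delta;\Lambda')\le(1+c)\,\cX(\Delta;\Lambda)$.
\end{enumerate}
For orthonormal vectors $\ket a,\ket b$, let $E_{ab}=\ket a\bra b+\ket b\bra a$ and $P_{ab}=\ket a\bra a+\ket b\bra b$. Define
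\[
w(\lambda)=\cX(E_{ab};\lambda P_{ab}),\qquad F(x)=\int_0^x\sqrt{w(\lambda)}\,d\lambda .
\]
By (a), $w$ does not depend on the choice of vectors. With $\mathcal J_A(H)=\frac12(AH+HA)$, we have $\chi(X;\lambda A+\omega)=\langle X,(\lambda\mathcal J_A+\mathcal J_\omega)^{-1}X\rangle$. Diagonalize the two nonnegative forms $\mathcal J_A$ and $\mathcal J_\omega$ simultaneously, and average over $U$. This gives a finite positive measure $\nu$ with
\begin{equation}\label{eq:stieltjes}
w(\lambda)=\int_{[0,\infty)}\frac{\nu(dt)}{1+t\lambda}.
\end{equation}
In particular, $w(\lambda)$ is nonincreasing and $\lambda w(\lambda)$ is nondecreasing.

Now put $\Delta=\rho-\sigma$ and $\Lambda=\rho+\sigma$. Both are supported on a subspace $W$ of dimension $2r$. We use a basis of $W$ in which $\Lambda$ is diagonal, with entries $\lambda_i$.

\textbf{Step 1: an entrywise formula.} We claim that
\begin{equation}\label{eq:entrywise}
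\delta_\Phi(\rho,\sigma)^2\asymp\cX(\Delta;\Lambda)\asymp\sum_{i,j}|\Delta_{ij}|^2\,w(\lambda_i+\lambda_j).
\end{equation}
The first equivalence follows from (F1) and (F3). For the second, identify a $4r$-dimensional subspace with $W\otimes\C^2$, so that $W$ becomes $W\otimes\ket0$. Put $\Lambda_2=\Lambda\otimes\id_2$, and let $\mathsf X,\mathsf Z$ be the Pauli matrices.

The triangle inequality for $\sqrt{\cX}$, together with (a) and (b), gives $\cX(\Delta\otimes\mathsf Z;\Lambda_2)\le4\cX(\Delta;\Lambda)$. For the reverse direction, twirl on $W^\perp$. Since $\tr\Delta=0$, this sends $\Delta\otimes\mathsf Z$ to $\Delta$. Since $\tr\Lambda=2$ and $\dim W^\perp\ge d/2$, it sends $\Lambda_2$ to an operator below $\Lambda+4\pi$. So $\cX(\Delta;\Lambda)\le5\cX(\Delta\otimes\mathsf Z;\Lambda_2)$.

By (a) we may replace $\mathsf Z$ by $\mathsf X$, and
\[
\Delta\otimes\mathsf X=\sum_{i,j}\bigl(\Delta_{ij}\ket{i,0}\bra{j,1}+\text{h.c.}\bigr).
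\]
Given two different summands, some basis vector occurs in exactly one of them. Flipping the sign of that vector fixes $\Lambda_2$ and one summand, and negates the other. So the summands are orthogonal for the form $\cX(\,\cdot\,;\Lambda_2)$. Diagonal unitaries also remove the phase of each $\Delta_{ij}$. It therefore remains to show that $\cX(E_{ab};\Lambda_2)\asymp w(\lambda)$, where $\ket a,\ket b$ are basis vectors with $\Lambda_2$-eigenvalues $\lambda\ge\lambda'$. This suffices because $w(\lambda)\asymp w(\lambda+\lambda')$.

Twirling on the orthogonal complement of $\ket a,\ket b$ sends $\Lambda_2$ below $\lambda P_{ab}+8\pi$. Hence $w(\lambda)\le9\cX(E_{ab};\Lambda_2)$. Conversely,
\[
\cX(E_{ab};\Lambda_2)\le\cX(E_{ab};\lambda\ket a\bra a)\le3\cX(E_{ab};\lambda P_{ab})+24\cX(\ket a\bra a-\ket b\bra b;\lambda P_{ab})=27w(\lambda).
\]
The middle step is trivial for $\lambda=0$. Otherwise it is Lemma~\ref{lem:reverse} with $G_0=\sqrt\lambda\,U\ket a$, $G_1=\sqrt\lambda\,U\ket b$ and $\Omega=\omega$, divided by $\lambda^2$. The last step uses (a). This proves~\eqref{eq:entrywise}.

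\textbf{Step 2: comparison with $F$.} Let $(x_i,u_i)$ and $(y_j,v_j)$ be the eigenpairs of $\rho$ and $\sigma$. For $t>0$, (F1), (F3) and~\eqref{eq:double} give
\[
\sum_{i,j}\frac{|\Delta_{ij}|^2}{1+t(\lambda_i+\lambda_j)}
\asymp\frac{\chi(t\Delta;2\id+t\Lambda)}{t^2}
\asymp\frac{h(\id+t\rho,\id+t\sigma)^2}{t^2}
\asymp\sum_{i,j}\frac{|\langle u_i|v_j\rangle|^2(x_i-y_j)^2}{1+t\max(x_i,y_j)} .
\]
The two ends also agree at $t=0$. Integrating against $\nu$ yields
\[
\delta_\Phi(\rho,\sigma)^2\asymp\sum_{i,j}|\langle u_i|v_j\rangle|^2(x_i-y_j)^2\,w(\max(x_i,y_j)).
\]
For $y<\lambda\le x$ we have $w(x)\le w(\lambda)\le xw(x)/\lambda$. So $F(x)-F(y)$ lies between $(x-y)\sqrt{w(x)}$ and twice that value. By~\eqref{eq:double}, $\delta_\Phi(\rho,\sigma)\asymp\|F(\rho)-F(\sigma)\|_2$.

\textbf{Step 3: the trace norm.} Let $O$ be a Hermitian unitary on $W$ with $\tr O\Delta=\|\Delta\|_1$. Then $\sum_{i,j}|O_{ij}|^2(1+r(\lambda_i+\lambda_j))=6r$. The monotonicity properties of $w$ give $w(\lambda)\ge w(1/r)/(1+r\lambda)$. By~\eqref{eq:entrywise} and Cauchy--Schwarz,
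\[
\delta_\Phi(\rho,\sigma)^2\gtrsim w(1/r)\sum_{i,j}\frac{|\Delta_{ij}|^2}{1+r(\lambda_i+\lambda_j)}\ge\frac{w(1/r)}{6r}\,\|\Delta\|_1^2 .
\]

\textbf{Step 4: $w(1/r)\gtrsim r\gamma_r(\Phi)$.} For Hermitian $H=\sum_{i,j}\ket i\bra j\otimes H_{ij}$, put $a=\tr H^2\tau$ and $b=\tr H^2\beta$. Subtracting $\id\otimes\tr_R(H)/d$ from $H$ leaves the numerator of~\eqref{eq:gamma} unchanged. It is an orthogonal projection for the form $b$, so it does not increase $b$, and it changes $a$ to at most $2a+2b/d$. We may thus assume $\sum_iH_{ii}=0$, in which case the numerator is $(\tr H\tau)^2$.

Let $u,v$ be the first two columns of $U$. Put $K=\sum_{i,j}u_i\bar v_jH_{ij}$ and $L=K+K^\dagger$. We have $\E[uu^\dagger\otimes vv^\dagger]=(\id-\mathsf{SWAP}/d)/(d^2-1)$, and $v$ has a uniformly random phase. Hence
\[
\E\tr L\,\Phi(uv^\dagger+vu^\dagger)=\frac{2d}{d^2-1}\,\tr H\tau .
\]
For the second moments we use $\E[vv^\dagger\mid u]\preceq\id/(d-1)$. We also use that, for any vectors $z_{il}$,
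\[
\E\Bigl\|\sum_{i,l}u_iu_lz_{il}\Bigr\|^2\le\frac{2\sum_{i,l}\|z_{il}\|^2}{d(d+1)},\qquad
\E\Bigl\|\sum_{i,l}\bar u_iu_lz_{il}\Bigr\|^2=\frac{\sum_{i,l}\|z_{il}\|^2+\|\sum_iz_{ii}\|^2}{d(d+1)} .
\]
Note that $\sum_{i,j,l}\|H_{ij}V\ket l\|^2=db$ and $\sum_j\|\sum_iH_{ji}V\ket i\|^2=d\|H\psi\|^2=da$. Therefore
\[
\E\tr L^2\Phi(uu^\dagger)=\E\|KVu\|^2+\E\|K^\dagger Vu\|^2\le\frac{2b}{d^2-1}+\frac{a+b}{d^2-1}.
\]
Exchanging $u$ and $v$ fixes $L$, so the same bound holds for $\Phi(vv^\dagger)$. Similarly, $\E\tr L^2\omega\le2b/(d(d-1))$. Using multiples of $L$ in the definition of $\chi$, we conclude that
\[
w(1/r)\ge\frac{\bigl(\E\tr L\,\Phi(uv^\dagger+vu^\dagger)\bigr)^2}{\E\tr L^2\bigl(\Phi(uu^\dagger+vv^\dagger)/r+\omega\bigr)}\gtrsim\frac{r\,(\tr H\tau)^2}{a+rb}.
\]
Taking the supremum over $H$ and combining with Step 3 completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:selection}}\label{ss:selection}

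We start with two auxiliary facts. Define
\[
y(x)=\frac x{1+x},\qquad f(x)=y(2x)-y(x)=\frac{x}{(1+x)(1+2x)},\qquad\tilde f(x)=\sqrt x\,f(x),\qquad g=\frac{f^2}{1+f^2}.
\]
First, for $\phi\in\{f,\tilde f,g\}$ and $A,A'\succeq0$,
\begin{equation}\label{eq:scales}
\int_0^\infty\|\phi(tA)-\phi(tA')\|_2^2\,\frac{dt}{t^2}\asymp h(A,A')^2 .
\end{equation}
By~\eqref{eq:double} it suffices to check this for scalars $x>x'$. Each $\phi$ is continuously differentiable, vanishes only at $0$, and has $\phi'\in L^2$. Minkowski's inequality bounds the square root of the integral by $\|\phi'\|_{L^2}\int_{x'}^xz^{-1/2}dz$, which is the upper bound. For the lower bound, scale to $x=1$ and divide the integral by $(1-x')^2$. The quotient is positive on $[0,1)$, because $\phi(t)\equiv\phi(tx')$ would force $\phi\equiv0$. By Fatou's lemma it is lower semicontinuous and has a positive lower limit at $1$. So it is bounded away from zero.

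Second, let $\{p_j,Q_j\}$ be an ensemble with label $J$ and invertible average $Q$. Let $\hat J$ be the outcome of the pretty good measurement $\{p_jQ^{-1/2}Q_jQ^{-1/2}\}$. For all real numbers $c_j$ and every Hermitian $\Theta$,
\begin{equation}\label{eq:pgm}
\E(c_J-c_{\hat J})^2\le2\sum_jp_j\tr Q_j(\Theta-c_j)^2
\end{equation}
(compare~\cite{MLW25}). Indeed, $\hat J$ has the same law as $J$, and with $G=\sum_jp_jc_jQ_j$,
\[
\E\,c_Jc_{\hat J}=\|Q^{-1/4}GQ^{-1/4}\|_2^2\ge2\tr\Theta G-\|Q^{1/4}\Theta Q^{1/4}\|_2^2\ge2\tr\Theta G-\tr Q\Theta^2 .
\]

\textbf{Step 1: reduction to a prior.} Measurements with $M$ outcomes form a compact convex set, on which the risk is affine. By the minimax theorem, compactness and continuity in $\xi$, it suffices to prove the bound on average over each finitely supported prior on invertible states $\xi$. The measurement may depend on the prior.

Let $J$ be an index attaining the minimum for $\xi$, let $p_j$ be its law, and put $\eta^2=\E\,h(\xi,\sigma_J)^2$. Since $\sum_j1/(2j^2)\le1$, we have $\ent(J)\le2\,\E\ln(2J)$. Call the copies $B_1,\dots,B_m$. By the chain rule, some $i$ satisfies
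\[
I:=I(J;B_i\mid B_{<i})\le2\,\E\ln(2J)/m .
\]
Put $Q_j=\E[\xi^{\otimes(i-1)}\mid J=j]$, and let $\hat J$ be the outcome of the pretty good measurement for $\{p_j,Q_j\}$ on $B_{<i}$. By the triangle inequality it is enough to prove
\begin{equation}\label{eq:goal}
\E\,h(\sigma_J,\sigma_{\hat J})^2\lesssim I+\eta^2 .
\end{equation}
On $B_iB_{<i}$ define
\[
A_j=\E[\xi^{\otimes i}\mid J=j],\qquad A_j'=\sigma_j\otimes Q_j,\qquad S_j=\id\otimes Q_j,
\]
and let $A$ and $S$ be the averages of $A_j$ and $S_j$. By (F4), $\sum_jp_jh(A_j,A_j')^2\le\eta^2$. For operators depending on $j$ and on $t>0$, write $\tn X^2=\sum_jp_j\int_0^\infty\|X_{j,t}\|_2^2\,dt/t^2$.

\textbf{Step 2: $I$ is a sum of squares.} Let $S=\sum_as_aP_a$ be the spectral decomposition. Consider
\[
\Psi_t(Y;A,S)=\|S^{1/2}Y\|_2^2+t\,\|(\id-Y)A^{1/2}\|_2^2 ,
\]
which is linear in $(A,S)$. Minimizing entry by entry, in eigenbases of $S$ and $A$, gives the minimizer $Y_t=\sum_aP_a\,y(tA/s_a)$ and the minimum $\sum_as_a\tr P_a\,y(tA/s_a)$. Since $\ln x=\int_0^\infty\bigl(\frac1{1+t}-\frac1{1+tx}\bigr)\frac{dt}t$,
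\[
D(A\|S)=\tr A(\ln A-\ln S)=\int_0^\infty\Bigl(\frac t{1+t}-\Psi_t(Y_t;A,S)\Bigr)\frac{dt}{t^2}.
\]
Let $Y_{j,t}$ be the corresponding minimizer for $(A_j,S_j)$. We have $I=\sum_jp_jD(A_j\|S_j)-D(A\|S)$. Expanding each $\Psi_t(Y_t;A_j,S_j)$ about its minimizer gives
\[
I=\tn{S_j^{1/2}(Y_t-Y_{j,t})}^2+\tn{\sqrt t\,(Y_t-Y_{j,t})A_j^{1/2}}^2 .
\]
Put $Z=Y_{2t}-Y_t$ and $Z_j=Y_{j,2t}-Y_{j,t}$. Rescaling $t$ shows that
\begin{equation}\label{eq:sel1}
\tn{S_j^{1/2}(Z-Z_j)}+\tn{\sqrt t\,(Z-Z_j)A_j^{1/2}}\lesssim\sqrt I .
\end{equation}

\textbf{Step 3: replacing $A_j$ by $A_j'$.} Let $z_j=f(t\sigma_j)\otimes\id$. If $S_j=\sum_as_aP_a$, then $Z_j=\sum_aP_af(tA_j/s_a)$ and $z_j=\sum_aP_af(tA_j'/s_a)$. In the $a$-th term substitute $t\mapsto s_at$, sum over $a$, and apply~\eqref{eq:scales} to $f$ and to $\tilde f$. This gives
\begin{equation}\label{eq:sel2}
\tn{S_j^{1/2}(Z_j-z_j)}+\tn{\sqrt t\,(Z_jA_j^{1/2}-z_jA_j'^{1/2})}\lesssim\eta .
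\end{equation}
Let $\kappa(x)=f(x)/\sqrt x$ with $\kappa(0)=0$, and put $\kappa_j=\kappa(t\sigma_j)\otimes\id$. We have $0\le\kappa\le1$ and $\int_0^\infty\kappa(x)^2\,dx/x\le1$. Hence
\begin{equation}\label{eq:sel3}
\tn{\sqrt t\,(A_j'^{1/2}-A_j^{1/2})\kappa_j}\le\eta .
\end{equation}

\textbf{Step 4: a Hermitian estimator.} Put $N=(\id+ZZ^\dagger)^{-1}$ and $\Theta=\id-N$. These do not depend on $j$, and $\|N\|_\infty\le1$ and $\|NZ\|_\infty\le1$. Since $z_j$ commutes with $S_j$,
\[
(\Theta-g(t\sigma_j)\otimes\id)S_j^{1/2}=N\bigl[Z(Z^\dagger-z_j)S_j^{1/2}+(Z-z_j)z_jS_j^{1/2}\bigr](\id+z_j^2)^{-1}.
\]
Moreover $z_jS_j^{1/2}=\sqrt t\,A_j'^{1/2}\kappa_j$, so
\[
(Z-z_j)z_jS_j^{1/2}=\sqrt t\,\bigl[Z(A_j'^{1/2}-A_j^{1/2})+(Z-Z_j)A_j^{1/2}+(Z_jA_j^{1/2}-z_jA_j'^{1/2})\bigr]\kappa_j .
\]
Every resulting term is bounded by~\eqref{eq:sel1}--\eqref{eq:sel3}. Therefore $\tn{(\Theta-g(t\sigma_j)\otimes\id)S_j^{1/2}}\lesssim\sqrt I+\eta$.

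Expand $\Theta=\sum_lV_l\otimes\Theta_l$, where $\{V_l\}$ is an orthonormal basis of Hermitian operators on $B_i$. Apply~\eqref{eq:pgm} to $\Theta_l$ and $c_j=\tr V_l\,g(t\sigma_j)$, and sum over $l$:
\[
\E\|g(t\sigma_J)-g(t\sigma_{\hat J})\|_2^2\le2\sum_jp_j\|(\Theta-g(t\sigma_j)\otimes\id)S_j^{1/2}\|_2^2 .
\]
Integrating against $dt/t^2$ and using~\eqref{eq:scales} for $g$ proves~\eqref{eq:goal}.\qed

\section{Lower bound}\label{s:lower}

\begin{theorem}\label{thm:lower}
There is a universal $\eps_0>0$ such that $m(\cN,d,r,\eps)\gtrsim dr/(\Gamma(\cN,d,r)\,\eps^2)$ for every link $\cN$, all $d\ge2$, $1\le r\le d$ and $0<\eps\le\eps_0$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}. We need two lemmas about a channel $\Phi$ with input dimension $d\ge2$ and a projector $P$ of rank $r$. The first is a decoupling inequality in the spirit of~\cite{DBWR14}, with no smoothing parameter.

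\begin{lemma}\label{lem:decoupling}
If $U$ is drawn from a unitary $2$-design, then $\E\,h(\Phi_U(\pi_P),\omega)^2\lesssim\gamma_r(\Phi)$.
\end{lemma}

\begin{lemma}\label{lem:fisher}
Let $2r\le d$, and let $Y$ be Hermitian with $PYP=0$ and $(\id-P)Y(\id-P)=0$. Then
\[
\E_U\,\chi\bigl(\Phi_U(Y/r);\Phi_U(\pi_P)\bigr)\lesssim\gamma_r(\Phi)\,\|Y\|_2^2/r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $r$ by $\min(r,\lfloor d/2\rfloor)$ changes $r$ and $\Gamma$ by factors of at most $3$, so assume $2r\le d$. Take a successful protocol with $m$ nodes, and round its output to a finite net. Its error is then at most $2\eps$ with probability at least $3/4$.

Let $Z\in\C^{(d-r)\times r}$ have $N=2r(d-r)\ge dr$ independent real Gaussian coordinates, with mean $0$ and variance $\eta^2=K^2\eps^2/d$. Here $K$ is a large constant chosen below. Let $P_Z$ project onto the range of $M_Z=\binom{\id}{Z}$. The unknown state is $\rho=UP_ZU^\dagger/r$, where $U$ is independent of $Z$ and of the coins. We estimate $I=I(Z;\hat\rho\mid U,\text{coins})$ in two ways.

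\emph{Upper estimate.} The derivative of $P_Z$ in a real coordinate is
\[
\partial P_Z=(\id-P_Z)(\partial M_Z)(M_Z^\dagger M_Z)^{-1}M_Z^\dagger+\text{h.c.}
\]
It is off-diagonal with respect to $P_Z$, and $\|\partial P_Z\|_2^2\le2$. Fix $Z$ and the coins, and average over $U$. By Lemma~\ref{lem:fisher} and (F5), the Fisher information of $\hat\rho$ in each coordinate is $O(m\Gamma/r)$ on average. The Gaussian log-Sobolev inequality~\cite{Gro75} states that $\E\,p\ln(p/\E p)\le\frac{\eta^2}2\E\,|\nabla p|^2/p$ for smooth $p\ge0$. Apply it to the probability of each output as a function of $Z$, and sum over outputs. We obtain
\begin{equation}\label{eq:info}
I\lesssim\frac{\eta^2Nm\Gamma}r=N\cdot\frac{K^2\eps^2m\Gamma}{dr}.
\end{equation}

\emph{Lower estimate.} For a universal $C_0$, we have $\|Z\|_\infty\le C_0\eta\sqrt d=C_0K\eps$ with probability at least $3/4$. Set $\eps_0=1/(C_0K)$. The event
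\[
\mathcal G=\{\|Z\|_\infty\le C_0K\eps\ \text{ and }\ \|\rho-\hat\rho\|_1\le2\eps\}
\]
has probability at least $1/2$. Fix $U$ and $\hat\rho$, and suppose that both $Z$ and $Z'$ satisfy $\mathcal G$. The identity $Z-Z'=(-Z'\ \ \id)(P_Z-P_{Z'})M_Z$ gives $\|Z-Z'\|_1\le2\|P_Z-P_{Z'}\|_1\le8r\eps$. Hence
\[
\|Z-Z'\|_2^2\le\|Z-Z'\|_1\|Z-Z'\|_\infty\le16C_0Kr\eps^2\le\theta N\eta^2,\qquad\theta=16C_0/K .
\]
A ball of this squared radius has Gaussian measure at most $(e\theta)^{N/2}$, as one sees by multiplying its volume by the maximum density. So $\mathcal G$ has probability at most $(e\theta)^{N/2}$ when $Z$ is resampled independently of everything else. By data processing, $I\ge\frac N4\ln\frac1{e\theta}-\ln2$, which is at least $N$ for a large universal $K$. Comparing with~\eqref{eq:info} proves the theorem.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:decoupling} and~\ref{lem:fisher}}

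\begin{proof}[Proof of Lemma~\ref{lem:decoupling}]
By (F1) there is a Hermitian $H$ with
\[
\tau-\pi\otimes\omega=\tfrac12\bigl(H(\tau+r\beta)+(\tau+r\beta)H\bigr),\qquad\gamma_r(\Phi)=a+rb,
\]
where $a=\tr H^2\tau$ and $b=\tr H^2\beta$. Put $\rho=U\pi_PU^\dagger$ and $X=\rho-\pi$, and let $H_X=\tr_R[(X^T\otimes\id)H]$. Since $X$ is traceless, every Hermitian $L$ on $B$ satisfies
\[
\tr L\Phi(X)=d\operatorname{Re}\bra\psi(X^T\otimes L)H\ket\psi+dr\operatorname{Re}\tr(LH_X\omega).
\]
For $\zeta\in\{\rho,\pi\}$, Cauchy--Schwarz gives
\[
d^2\,|\bra\psi(\zeta^T\otimes L)H\ket\psi|^2\le a_\zeta\tr L^2\Phi(\zeta),\qquad a_\zeta=d\,\bra\psi H(\zeta^T\otimes\id)H\ket\psi .
\]
Also $|\tr(LH_X\omega)|^2\le\|H_X\omega^{1/2}\|_2^2\,\tr L^2\omega$. Since $L$ is arbitrary,
\[
\chi\bigl(\Phi(\rho)-\omega;\,\Phi(\rho)+\omega\bigr)\le3\bigl(a_\rho+a_\pi+d^2r^2\|H_X\omega^{1/2}\|_2^2\bigr).
\]
We have $\E\,a_\rho=a_\pi=a$. In an orthonormal basis of traceless Hermitian matrices, the coordinates of $X^T$ are centered and uncorrelated, with variance $\|X\|_2^2/(d^2-1)$. As $\|X\|_2^2\le1/r$, it follows that $\E\|H_X\omega^{1/2}\|_2^2\le b/(r(d^2-1))$. So the right-hand side has expectation $O(a+rb)$, and (F3) finishes the proof.
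\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
The left-hand side is a quadratic form in $Y$, finite by data processing. It is invariant under the group $U(r)\times U(d-r)$ that fixes $P$. This group acts irreducibly on the real vector space of admissible $Y$, so the form is a multiple of $\|Y\|_2^2$. It is therefore enough to treat one nonzero $Y$.

Let $P'$ be a rank-$r$ projector orthogonal to $P$. Choose $d\times r$ matrices with $G_0G_0^\dagger=\pi_P$ and $G_1G_1^\dagger=\pi_{P'}$, and set $Y=r(G_0G_1^\dagger+G_1G_0^\dagger)$. Then $\|Y\|_2^2=2r$, and a unitary that fixes $P+P'$ conjugates $Y$ to $P-P'$. By Lemma~\ref{lem:reverse} with $\Omega=0$, the form at $Y$ is at most
\[
27\,\E\,\chi\bigl(\Phi_U(\pi_P-\pi_{P'});\Phi_U(\pi_P+\pi_{P'})\bigr)\asymp\E\,h\bigl(\Phi_U(\pi_P),\Phi_U(\pi_{P'})\bigr)^2 .
\]
By the triangle inequality and Lemma~\ref{lem:decoupling}, this is $O(\gamma_r(\Phi))$.
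\end{proof}

\section{Noiseless links}\label{s:noiseless}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Write $d_c=2^{n_c}$ and $d_q=2^{n_q}$.

\emph{Lower bound.} For any encoder, $\tau=\bigoplus_{x\le d_c}\tau_x$, with $\tau_x\succeq0$ acting on $R\otimes\C^{d_q}$. A positive operator on $R\otimes\C^{d_q}$ is at most $d_q$ times either of its marginals tensored with the identity. For rank one this follows from the Schmidt decomposition, and the general case follows by summing. Hence $\tau\preceq d_q\beta$ and $\tau\preceq(d_q/d)\id$. By (F1) and the inequality of arithmetic and geometric means,
\[
r\gamma_r\le\chi(\tau-\beta/d;\beta)=\chi(\tau;\beta)-\frac1d\le\tr\bigl(\beta^{-1/2}\tau\beta^{-1/2}\tau\bigr)\le\min\Bigl\{d_q,\ \frac{d_q}d\tr\beta^{-1}\tau\Bigr\}.
\]
Now $\tr\beta^{-1}\tau=\operatorname{rank}\omega\le d_cd_q$. So $\Gamma\le\min\{2,\,d_q/r,\,d_cd_q^2/(dr)\}$, and Theorem~\ref{thm:lower} applies.

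\emph{Upper bound.} Let $d'\in[d,2d)$ be a power of two. Put $d_q'=\min(d_q,d')$, $d_c'=\min(d_c,d'/d_q')$ and $K=d_c'd_q'^2\ge2$. Split $\C^{d'}$ into three factors of dimensions $d_c'$, $d_q'$ and $d'/(d_c'd_q')$. The encoder measures the first and sends the outcome, sends the second, and discards the third. The projector $H$ onto the support of $\tau$ has rank $d'/d_q'$. It satisfies $\tr H\tau=1$ and $\tr H\beta=d'/K$. Therefore
\[
\gamma_r\ge\frac{(1-1/K)^2}{1+rd'/K}\gtrsim\min\Bigl\{1,\frac K{dr}\Bigr\}.
\]
Since $K\ge\min\{d_cd_q^2,\,dd_q,\,d^2\}$, Theorem~\ref{thm:upper} gives the matching bound.
\end{proof}

\section{Noisy links}\label{s:noisy}

Throughout this section $\cN,\alpha,s,d,r$ are as in Theorem~\ref{thm:capacity}. That theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and the next two lemmas.

\begin{lemma}\label{lem:direct}
If $s<Q_\alpha(\cN)$, then for all large $k$ there is an encoder $\cE$ with input dimension at least $d$ and $\gamma_r(\cN^{\otimes k}\circ\cE)\ge1/2$.
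\end{lemma}

\begin{lemma}\label{lem:converse}
If $s>Q_\alpha(\cN)$, then there is $c>0$ such that $\Gamma(\cN^{\otimes k},d,r)\le2^{-ck}$ for all large $k$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The first claim follows from Lemma~\ref{lem:direct} and Theorem~\ref{thm:upper}. There are $2^{O(\log^2d)}$ rank-$r$ stabilizer states. Any two are at trace-norm distance at least $1$, since some signed Pauli operator has mean $1$ in one and at most $0$ in the other. So learning to a small constant error identifies the state.

For the converse, note that $r\le d/2$ for large $k$, so there are at least six such states. A uniformly random one has the form $\rho=U\pi_PU^\dagger$ with $U$ a random Clifford unitary, and the Clifford group is a $2$-design. Fix the coins, and let $\Phi_i$ be the channel from node $i$ to the central node. By Lemma~\ref{lem:decoupling} and (F4),
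\[
\E\,\Bigl\|\bigotimes_i\Phi_i(\rho)-\bigotimes_i\Phi_i(\pi)\Bigr\|_1\lesssim\sqrt{m\Gamma}.
\]
The average success probability is thus at most $1/6+O(\sqrt{m\Gamma})$. So $m\gtrsim1/\Gamma$, and Lemma~\ref{lem:converse} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:direct}}

Take $\ell$ and a state satisfying~\eqref{eq:Qalpha}, and abbreviate $B^\ell$ to $B$. Appending to $R$ an independent system of entropy $x$ raises $\ent(R)$ by $x$ and lowers $I(R\rangle B)$ by $x$. Choose $x$ slightly below $I(R\rangle B)-\alpha s\ell$. This gives a mixed input $\xi$ whose output $\sigma_{RB}$ satisfies
\[
\ent(R)-3\eta>s\ell,\qquad I(R\rangle B)-3\eta>\alpha s\ell
\]
for some $\eta>0$. Let $n=\lfloor k/\ell\rfloor$. The leftover channel uses receive a fixed input, and the test below acts on their outputs as the identity.

Let $\Psi$ purify $\sigma^{\otimes n}$. Let $\Pi_{RB}$ and $\Pi_B$ be the $\eta$-typical projectors of $\sigma_{RB}^{\otimes n}$ and $\sigma_B^{\otimes n}$. Each fixes $\Psi$ up to an exponentially small error, and
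\[
\operatorname{rank}\Pi_{RB}\le2^{n(\ent(RB)+\eta)},\qquad\Pi_B\sigma_B^{\otimes n}\Pi_B\preceq2^{-n(\ent(B)-\eta)}\id .
\]
Let $\Pi_T$ project onto the most likely type class in the eigenbasis of $\sigma_R^{\otimes n}$. Its probability $p$ is at least $1/\mathrm{poly}(n)$. For large $n$ its rank $d'$ is at least $2^{n(\ent(R)-\eta)}\ge d$.

The state $\Pi_T\xi^{\otimes n}\Pi_T/p$ has a maximally mixed marginal on the range of $\Pi_T$. So it is the Choi state of an encoder $\cE$ with input dimension $d'$. For $\Phi=\cN^{\otimes k}\circ\cE$, the vector $\Pi_T\Psi/\sqrt p$ purifies $\tau$, and $\omega\preceq\sigma_B^{\otimes n}/p$.

Let $\Pi$ project onto the range of $(\Pi_T\otimes\Pi_B)\Pi_{RB}$. The vector $\Pi_T\Psi$ is exponentially close to $\Pi_T\Pi_B\Pi_{RB}\Psi$, which $\Pi$ fixes. Hence $\tr\Pi\tau\to1$. Since $\Pi\preceq\Pi_T\otimes\Pi_B$ and $\operatorname{rank}\Pi\le\operatorname{rank}\Pi_{RB}$,
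\[
r\tr\Pi\beta\le r\,2^{-n(I(R\rangle B)-2\eta)}/p\to0 .
\]
Taking $H=\Pi$ in~\eqref{eq:gamma} gives $\gamma_r(\Phi)\ge1-o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:converse}}

We use the following approximation theorem~\cite{BCWZ99}. For $2^{-k}\le\theta\le1/3$, there is a real multilinear polynomial of degree $O(\sqrt{k\log(1/\theta)})$ that is within $\theta$ of the indicator function of $(1,\dots,1)$ everywhere on $\{\pm1\}^k$. We also use a fact proved in Appendix~\ref{s:mixed}.

\begin{lemma}\label{lem:mixed}
Allowing mixed states on $RA^\ell$ in~\eqref{eq:Qalpha} does not change $Q_\alpha(\cN)$.
\end{lemma}

Suppose Lemma~\ref{lem:converse} fails. Then, along a sequence of $k\to\infty$, there are channels $\Phi=\cN^{\otimes k}\circ\cE$ with input dimension $d$ and $g:=\min\{1,\gamma_r(\Phi)\}=2^{-o(k)}$. Let $V$ now denote a Stinespring isometry of one use of $\cN$. Write $B$ and $E$ for the output and environment of all $k$ uses, and $F$ for the environment of $\cE$. The purified Choi state $\psi$ lives on $RBEF$ and is fixed by the projector $P=(VV^\dagger)^{\otimes k}$.

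\textbf{Step 1: a projective test.} By (F1) and (F2), there is an orthonormal basis of $RB$ with
\[
g\le\sum_x\frac{(p_x-q_x)^2}{p_x+drq_x}\le\sum_x\frac{p_x^2}{p_x+drq_x}+\frac1{dr},
\]
where $p$ and $q$ are the outcome distributions of $\tau$ and $\pi\otimes\omega$. For large $k$ we have $1/(dr)\le g/4$. The outcomes with $p_x<(g/4)drq_x$ contribute at most $g/4$ to the last sum. So the projector $\Pi$ onto the remaining outcomes satisfies
\[
\tr\Pi\tau\ge g/2,\qquad\tr\Pi\beta\le4/(gr).
\]

\textbf{Step 2: a vector that is small in two norms.} For a vector $v$ on $RBEF$, let $\|v\|_{(1)}$ be its largest singular value across the cut $R:BEF$. Let $\|v\|_{(2)}$ be the supremum, over operators $Y$ on $B$ with $\|Y\|_2\le1$, of the sum of the singular values of $Yv$ across the cut $RB:EF$. Both are norms. Neither increases under $O_B\otimes O_E$ when $O_B$ and $O_E$ are contractions. For a unit vector $v$,
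\begin{equation}\label{eq:entropies}
\ent(R)_v\ge-2\log\|v\|_{(1)},\qquad I(R\rangle B)_v\ge-2\log\|v\|_{(2)}.
\end{equation}
The first inequality is the min-entropy bound. For the second, take $Y=v_B^{1/2}$ and use $I(R\rangle B)=D(v_{RB}\|\id\otimes v_B)\ge-2\log\|(\id\otimes v_B^{1/2})\,v_{RB}^{1/2}\|_1$.

Let $\Pi_B$ be the spectral projector of $\tr_R\Pi$ for eigenvalues at most $256/(g^3r)$. Since $\tr(\omega\,\tr_R\Pi)\le4/(gr)$, Markov's inequality gives $\|(\id-\Pi_B)\psi\|\le g/8$. Let $\Pi_R$ be the spectral projector of the $R$-marginal of $\Pi_B\Pi\psi$ for eigenvalues at most $64/(g^2d)$. Its complement has rank at most $g^2d/64$, and $\psi_R=\pi$, so $\|(\id-\Pi_R)\psi\|\le g/8$. The vector $\phi=\Pi_R\Pi_B\Pi\psi$ has length at most $1$ and satisfies
\[
|\langle\psi|\phi\rangle|\ge\frac g4,\qquad\|\phi\|_{(1)}^2\le\frac{64}{g^2d},\qquad\|\phi\|_{(2)}^2\le\frac{256}{g^3r}.
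\]
To see the last bound, view $\psi$ as a matrix from $EF$ to $RB$, of Hilbert--Schmidt norm $1$. By H\"older's inequality, $\|Y\phi\|_1^2\le\|Y\Pi_B\Pi\|_2^2=\tr\bigl(Y^\dagger Y\,\Pi_B(\tr_R\Pi)\Pi_B\bigr)$.

\textbf{Step 3: returning to the range of the channel.} This step follows the method of~\cite{BT26}. Since $P\psi=\psi$, we have $\|P\phi\|\ge g/4$. Take the polynomial above with $\theta=g/(8k)$. Its degree is $o(k)$. Substitute for its $i$-th variable the reflection $2VV^\dagger-\id$ acting on the $i$-th use. These reflections commute, so the resulting operator $\tilde P$ satisfies $\|\tilde P-P\|_\infty\le\theta$.

The polynomial is bounded by $2$ on the cube, so all its coefficients are at most $2$ in absolute value. It has $2^{o(k)}$ monomials. Each reflection is a linear combination of a bounded number of tensor products of matrix units, with coefficients of modulus at most $1$. Hence $\tilde P$ is a linear combination of products $O_B\otimes O_E$ of contractions, with coefficients of total modulus $2^{o(k)}$.

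Since $\|\tilde P\phi\|\ge g/8$, the unit vector $v=\tilde P\phi/\|\tilde P\phi\|$ has $\|v\|_{(1)}^2\le2^{o(k)}/d$ and $\|v\|_{(2)}^2\le2^{o(k)}/r$. The unit vector $v'=P\phi/\|P\phi\|$ is within $1/k$ of $v$, and $\log d=O(k)$. By~\eqref{eq:entropies} and the Alicki--Fannes continuity bound~\cite{AF04},
\[
\ent(R)_{v'}\ge sk-o(k),\qquad I(R\rangle B)_{v'}\ge\alpha sk-o(k).
\]
Adding these gives $I(R;B)_{v'}\ge(1+\alpha)sk-o(k)$.

The vector $v'$ lies in the range of $V^{\otimes k}$, so $v'_{RB}$ is the output of $\cN^{\otimes k}$ on some mixed state. As $\cN$ has positive quantum capacity, $o(k)$ additional uses raise the coherent information strictly above $\alpha sk$, without lowering the mutual information. For every fixed $s'\in(0,s)$ and large $k$, the resulting state satisfies~\eqref{eq:Qalpha} with $s'$ in place of $s$. By Lemma~\ref{lem:mixed}, $Q_\alpha(\cN)\ge s$, a contradiction.\qed

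\appendix
\section{Proof of Lemma~\ref{lem:mixed}}\label{s:mixed}

Treat $\cN^{\otimes\ell}$ as one channel from $A$ to $B$, with environment $E$. Decompose a mixed input on $RA$ as $\sum_xp_x\ket{\phi_x}\bra{\phi_x}$, and let $X$ be the classical label. By data processing, $I(XR;B)\ge I(R;B)$ and $I(R\rangle BX)\ge I(R\rangle B)$.

By the Holevo--Schumacher--Westmoreland theorem~\cite{Wat18}, there are $M=2^{nI(X;B)-o(n)}$ words $x^{(\mu)}$ of length $n$, each with empirical distribution $p+o(1)$, that can be decoded from $B^n$ with error $o(1)$. They can then also be decoded from $A^n$. Consider the pure state
\[
\frac1{\sqrt M}\sum_{\mu=1}^M\ket\mu\otimes\ket{\phi_{x^{(\mu)}_1}}\otimes\dots\otimes\ket{\phi_{x^{(\mu)}_n}},
\]
whose reference $R'$ consists of the register $\mu$ and $R^n$. Its marginals on $A^n$, $B^n$ and $E^n$ are uniform mixtures over the words. Fano's inequality and the Holevo bound give
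\[
\ent(A^n)\ge\log M+n\ent(A|X)-o(n),\qquad\ent(B^n)\ge\log M+n\ent(B|X)-o(n).
\]
The upper bound on the entropy of a mixture gives $\ent(E^n)\le\log M+n\ent(E|X)+o(n)$. Therefore
\begin{align*}
I(R'\rangle B^n)&=\ent(B^n)-\ent(E^n)\ge nI(R\rangle BX)-o(n),\\
I(R';B^n)&=\ent(A^n)+I(R'\rangle B^n)\ge n\bigl(I(X;B)+I(R;B|X)\bigr)-o(n)=nI(XR;B)-o(n).
\end{align*}
So if the mixed input satisfies the strict inequalities~\eqref{eq:Qalpha}, this pure input satisfies them for large $n$, with $n\ell$ in place of $\ell$.\qed

\begin{thebibliography}{CDSW26}
\small
\bibitem[ACT20]{ACT20} J.~Acharya, C.~Canonne, H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem[ADLY25]{ADLY25} J.~Acharya, A.~Dharmavarapu, Y.~Liu, N.~Yu. Pauli measurements are not optimal for single-copy tomography. \emph{STOC}, 2025.
\bibitem[AF04]{AF04} R.~Alicki, M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A}, 2004.
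\bibitem[AY81]{AY81} H.~Araki, S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Commun. Math. Phys.}, 1981.
\bibitem[BC94]{BC94} S.~Braunstein, C.~Caves. Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.}, 1994.
\bibitem[BCWZ99]{BCWZ99} H.~Buhrman, R.~Cleve, R.~de Wolf, C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.
\bibitem[BH\"O20]{BHO20} L.~P.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem[Bir83]{Bir83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.
\bibitem[BK02]{BK02} H.~Barnum, E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.}, 2002.
\bibitem[BO21]{BO21} C.~B\u adescu, R.~O'Donnell. Improved quantum data analysis. \emph{STOC}, 2021.
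\bibitem[BT26]{BT26} S.~Beigi, M.~Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.
\bibitem[CDSW26]{CDSW26} K.~Chen, M.~Doosti, R.~Sweke, C.~Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.
\bibitem[Che26]{Che26} K.~Chen. Distributed property testing with (quantum) carrier pigeons: Tight bounds on state certification. arXiv:2606.31753.
\bibitem[CP11]{CP11} E.~Cand\`es, Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[CT26]{CT26} H.-C.~Cheng, M.~Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998.
\bibitem[CV20]{CV20} E.~Carlen, A.~Vershynina. Recovery map stability for the data processing inequality. \emph{J. Phys. A}, 2020.
\bibitem[DBWR14]{DBWR14} F.~Dupuis, M.~Berta, J.~Wullschleger, R.~Renner. One-shot decoupling. \emph{Commun. Math. Phys.}, 2014.
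\bibitem[DSW26]{DSW26} M.~Doosti, R.~Sweke, C.~Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
\bibitem[Gro75]{Gro75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem[HHJ+17]{HHJ17} J.~Haah, A.~Harrow, Z.~Ji, X.~Wu, N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[HMS15]{HMS15} A.~Harrow, A.~Montanaro, A.~Short. Limitations on quantum dimensionality reduction. \emph{Int. J. Quantum Inf.}, 2015.
\bibitem[HP20]{HP20} P.~Hayden, G.~Penington. Approximate quantum error correction revisited: Introducing the alpha-bit. \emph{Commun. Math. Phys.}, 2020. arXiv:1706.09434.
\bibitem[HW12]{HW12} P.~Hayden, A.~Winter. Weak decoupling duality and quantum identification. \emph{IEEE Trans. Inf. Theory}, 2012. arXiv:1003.4994.
\bibitem[KLMR26]{KLMR26} U.~Keskin, J.~Luo, M.~Majid, M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
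\bibitem[KRT17]{KRT17} R.~Kueng, H.~Rauhut, U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 2017.
\bibitem[LN22]{LN22} A.~Lowe, A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. Preprint, 2022.
\bibitem[MLW25]{MLW25} H.~Mishra, L.~Lami, M.~Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
\bibitem[NZ26]{NZ26} A.~Nayak, X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem[OW16]{OW16} R.~O'Donnell, J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem[SSW25]{SSW25} T.~Scharnhorst, J.~Spilecki, J.~Wright. Optimal lower bounds for quantum state tomography. Preprint, 2025.
\bibitem[Wat18]{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
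\bibitem[Win04]{Win04} A.~Winter. Quantum and classical message identification via quantum channels. arXiv:quant-ph/0401060.
\bibitem[YB99]{YB99} Y.~Yang, A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\end{thebibliography}

\end{document}
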